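# Learning Grouped Gamma-Convolution Shrinkage Priors with Optimal Worst-Case Regret under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a hierarchical shrinkage prior for Gaussian linear regression with $n$ observations, $p$ predictors in $G$ known groups, and known noise variance $\sigma^2$. We compare it with an oracle that knows the distribution of the coefficients. The coefficients are independent normal scale mixtures. In each group, their variances follow an unknown generalized gamma convolution with a polynomially bounded moment of fixed positive order. Conditional on their global and group scales, the ridge, Bayesian lasso, horseshoe, GIGG and fully coupled Group-R2 priors all have variances of this type. For every design with standardized columns, whatever its rank and correlations, the expected total squared error of our fitted values exceeds that of the oracle by $O(\sigma^2G\log^2(np))$. For the identity design with groups of size $m$, every estimator has worst-case excess of order at least $\sigma^2G\log^2m$. The two bounds match when $\log m\asymp\log(np)$. The proof uses the self-decomposability of gamma convolutions and does not require their distribution to be identifiable from the design.

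## 1. Introduction

An analyst with grouped predictors can choose among many continuous shrinkage priors. They differ in their mass near zero, in their tails, and in how they share information within a group. The Group-R2 prior of Aguilar et al. (2025) makes these choices interpretable by splitting the explained variance with two Dirichlet distributions. Their simulations also show that the choices matter. The ranking of the Group-R2 prior, the Group Inverse-Gamma Gamma (GIGG) prior (Boss et al., 2024) and other competitors changes with the hyperparameters and with the type of signal.

Existing theory for R2 priors gives consistency and contraction rates (Zhang et al., 2022; Aguilar et al., 2025, 2026). Such results do not measure how much is lost by not knowing the right prior, since two priors with the same rate can have very different risks. The relevant quantity is the regret, which is the excess risk over the Bayes rule that uses the true distribution of the coefficients. With correlated predictors this rule is nonlinear and has no tractable form. In sparse regression its risk can even change abruptly with the parameters of the problem (Reeves et al., 2019).

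In this work, we determine the order of the worst-case regret over a nonparametric class that contains the usual continuous shrinkage priors. We start from the gamma representation of the Dirichlet decomposition. Closing the gamma distributions under independent sums and weak limits gives the generalized gamma convolutions, and we let each group draw its local variances from its own unknown member of this class. We then construct a single prior, the Group-Lévy prior. For known noise variance, standardized columns and a weak moment bound, its in-sample regret is $O(\sigma^2G\log^2(np))$ on every design. We prove a matching lower bound in the normal means model when the group sizes are polynomial in $n$. In that regime, the worst design is no harder than the orthogonal one, up to a constant factor.

Polylogarithmic regret is known in the normal means model for light-tailed priors (Jiang and Zhang, 2009), and Polyanskiy and Wu (2021) give lower bounds there, of order $\log^2n$ for subgaussian priors. Those arguments use the fact that the Bayes rule acts on each coordinate separately. In regression, Mukherjee et al. (2023) and Fan et al. (2023) prove consistency of nonparametric empirical Bayes methods under conditions on the design. Ignatiadis and Lolas (2020) attain the risk of the best group ridge estimator asymptotically for random designs. Bellec and Yang (2019) allow any design and fixed coefficients, but compete with linear rules. We know of no published polylogarithmic regret bound against a nonparametric class of sparse, heavy-tailed priors under arbitrary designs.

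Our argument builds on several earlier ideas. Hartigan (2004) bounded the risk of a uniform prior on a convex set of normal means by a divergence argument centered at the truth. We use a related contraction on a convex set of Lévy measures. The connection between Lévy measures and shrinkage priors is developed by Polson and Scott (2012). The Ornstein–Uhlenbeck representation of self-decomposable laws and the semistable laws in our prior are classical (Sato, 1999). The lower bound uses the identity of Guo et al. (2005) between information and mean squared error.

## 2. Methods

We define the regret in Section 2.1, the class of true distributions in Section 2.2, and the Group-Lévy prior in Section 2.3. Sections 2.4 and 2.5 contain the upper and lower bounds. The proofs are collected in the Appendix. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

### 2.1 Model and regret

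Consider the regression
$$
y=Xb+\varepsilon,\qquad \varepsilon\sim\mathrm{Normal}_n(0,I),
$$
where $X$ is a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$, and $b$ is independent of $\varepsilon$. The known noise variance has been scaled to one, so all risks are in units of $\sigma^2$. We index the coefficients by $j=1,\dots,p$, or as $b_{gl}$ with $g=1,\dots,G$ and $l=1,\dots,p_g$.

For a distribution $P$ of $b$, let $\hat\mu_P(y)=\mathbb E_P(Xb\mid y)$ be the posterior mean of the fitted values. The risk and the regret of an estimator $\hat\mu$ are
$$
\mathcal R(\hat\mu,P)=\mathbb E_P\|\hat\mu(y)-Xb\|^2,\qquad
\mathrm{Reg}(\hat\mu,P)=\mathcal R(\hat\mu,P)-\mathcal R(\hat\mu_P,P).
$$
Since $y-\hat\mu_P(y)=\mathbb E_P(\varepsilon\mid y)$, the oracle risk $\mathcal R(\hat\mu_P,P)$ is at most $n$, even if $P$ has no moments. Orthogonality of conditional expectations gives
$$
\mathrm{Reg}(\hat\mu,P)=\mathbb E_P\|\hat\mu(y)-\hat\mu_P(y)\|^2. \tag{1}
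$$

### 2.2 Gamma convolution priors

Given distributions $F=(F_1,\dots,F_G)$ on $[0,\infty)$, let $P_F$ be the distribution under which, independently over $g$ and $l$,
$$
b_{gl}\mid V_{gl}\sim\mathrm{Normal}(0,V_{gl}),\qquad V_{gl}\sim F_g .
$$
The distribution of $V\ge0$ is a *generalized gamma convolution* (GGC) if $\mathbb Ee^{-sV}=e^{-\Psi(s)}$ with
$$
\Psi(s)=as+\int_0^\infty\log(1+\theta s)\,U(d\theta). \tag{2}
$$
Here $a\ge0$ and $U$ is a measure with $\int\log(1+\theta)\,U(d\theta)<\infty$. Thus $V$ is a constant plus a superposition of independent gamma variables with scales $\theta$ and shapes $U(d\theta)$. For $0<q\le1$ and $N\ge1$, define
$$
\mathcal F(q,N)=\{\text{GGC distributions with }\mathbb EV^q\le N\}.
$$
The shapes may be arbitrarily small, so the class contains arbitrarily sparse signals. It also contains the point mass at zero.

Gamma, inverse gamma, beta prime and lognormal distributions are GGCs (Bondesson, 1992), and so are products of independent GGC variables (Bondesson, 2015). This covers the following priors. In each case the local variance has a finite moment of some positive order.

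| Prior | Local variance, given the global and group scales |
|---|---|
| Ridge | constant |
| Bayesian lasso, normal–gamma | gamma |
| Student-$t$, GIGG | inverse gamma |
| Horseshoe, group horseshoe, normal–beta prime | scaled beta prime |
| Coupled R2D2 with Laplace kernel | product of two gammas |

The simplex constraints make the Group-R2 variances dependent. The dependence disappears after conditioning on one scale per group.

**Proposition 1 (Group-R2 priors).** *Let $V_{gl}=\tau^2\phi_g\varphi_{gl}$, where $\tau^2\sim\mathrm{BetaPrime}(a_1,a_2)$, $\phi\sim\mathrm{Dirichlet}(a_G,\dots,a_G)$ and $\varphi_g\sim\mathrm{Dirichlet}(c_g,\dots,c_g)$ are independent. Suppose $a_1\le Ga_G$ and $a_G\le p_gc_g$ for all $g$. Then $(V_{gl})$ has the same distribution as $(s_gZ_{gl})$, where the $Z_{gl}\sim\mathrm{Gamma}(c_g,1)$ are independent of each other and of the random scales $(s_1,\dots,s_G)$.*

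These conditions hold under full coupling, that is, $a_1=Ga_G$ and $a_G=p_gc_g$. They also hold for every Group-R2 configuration in the simulation study of Aguilar et al. (2025).

### 2.3 The Group-Lévy prior

The prior has a single tuning constant $W\ge1$. Set $J=\lceil W^2\rceil$ and $d=2J+1$. The real trigonometric polynomials
$$
T(w)=\sum_{|j|\le J}t_je^{2\pi ijw/W}
$$
form a vector space of dimension $d$. Let $\mathcal C$ be the convex cone of those that are nonnegative everywhere, and let $\ell(T)=t_0$ be the average of $T$. On $\mathcal C$ we have $|t_j|\le\ell(T)$, and hence $\sup T\le d\,\ell(T)$.

For $T\in\mathcal C$, let $F_T$ be the infinitely divisible distribution on $[0,\infty)$ with Laplace exponent
$$
\Psi_T(s)=\int_0^\infty(1-e^{-sx})\,T(\log x)\,x^{-3/2}\,dx
\;\le\;2\sqrt{\pi s}\,\sup T. \tag{3}
$$
A variance drawn from $F_T$ is the sum of the points of a Poisson process with intensity $T(\log x)x^{-3/2}$. A positive constant $T$ gives inverse gamma variances and Cauchy coefficients. A general $T$ strengthens some orders of magnitude and suppresses others. We draw $T_1,\dots,T_G$ in two independent stages.

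**Stage I: Allocation across groups.** Draw a total scale $\omega$ from the gamma distribution with shape $Gd$ and rate $e^{-W}$. Independently, draw proportions $\phi\sim\mathrm{Dirichlet}(d,\dots,d)$.

**Stage II: Allocation across magnitudes.** For each group, independently draw $h_g$ uniformly from the compact convex set $\{h\in\mathcal C:\ell(h)=1\}$, and put $T_g=\omega\phi_gh_g$.

Given $T_1,\dots,T_G$, the coefficients follow $P_F$ with $F_g=F_{T_g}$. We call the resulting distribution $\Pi_W$ of $b$ the *Group-Lévy prior*. Lebesgue measure on $\mathcal C$ factors as $\ell^{d-1}d\ell\,dh$, so the $T_g$ are independent with density
$$
\pi(T)\propto\exp\{-e^{-W}\ell(T)\},\qquad T\in\mathcal C. \tag{4}
$$

### 2.4 Upper bounds on the regret

We first give a criterion for small regret that does not involve the design. Suppose that we shrink the coefficients slightly and add an independent perturbation that restores their true distribution. If the same operation increases the working prior by at most a small factor, then the two posterior means are close.

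**Proposition 2 (Comparison principle).** *Let $P$ and $\Pi$ be probability distributions on $\mathbb R^p$, and let $B\ge0$. Let $\zeta_t$, $0<t\le1$, be random vectors independent of $b$, with $\zeta_t/\sqrt t\to0$ in probability as $t\downarrow0$. Suppose that for each $t$:*

1. *If $b\sim P$, then $e^{-t}b+\zeta_t\sim P$.*
2. *If $b\sim\Pi$, then the distribution of $e^{-t}b+\zeta_t$ is at most $e^{Bt}\Pi$ as a measure.*

*Then $\mathrm{Reg}(\hat\mu_\Pi,P)\le B$ for every $n$ and every $n\times p$ design $X$.*

The first condition requires $P$ to be self-decomposable. No log-concavity or moment condition is needed. The criterion applies directly to one prior already in use.

**Corollary 1 (GIGG prior with horseshoe marginals).** *Fix $\tau>0$. Let $\Pi$ be the prior with $V_{gl}=\tau^2\gamma_g^2\lambda_{gl}^2$, where $\gamma_g^2\sim\mathrm{Gamma}(1/2,1)$ and $\lambda_{gl}^2\sim\mathrm{InvGamma}(1/2,1)$ independently. Let $P$ be its conditional distribution given $\gamma=\gamma^\star$. For every design,*
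$$
\mathrm{Reg}(\hat\mu_\Pi,P)\le G+\sum_{g=1}^G(\gamma_g^\star)^2 .
$$

The corollary uses the fact that Cauchy distributions are closed under rescaling and independent sums. The family $\{F_T\}$ keeps these two properties and is much richer. Call $T\in\mathcal C$ *decomposable* if $e^{-w/2}T(w)$ is nonincreasing in $w$.

**Proposition 3 (Regret within the family).** *If $T_1^\star,\dots,T_G^\star$ are decomposable and $F_g=F_{T_g^\star}$, then for every design,*
$$
\mathrm{Reg}(\hat\mu_{\Pi_W},P_F)\le Gd+e^{-W}\sum_{g=1}^G\ell(T_g^\star).
$$

**Proposition 4 (Approximation of gamma convolutions).** *Suppose $Ne^{-qW/20}\le1/2$, and let $V$ have a distribution in $\mathcal F(q,N)$. There exist a decomposable $T\in\mathcal C$ and a coupling of $V$ with $\tilde V\sim F_T$ such that*
$$
\ell(T)\le Ce^{W/5},\qquad \mathbb E\min\{|V-\tilde V|,1\}\le CNWe^{-qW/20}.
$$

Combining the two propositions gives our main result.

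**Theorem 1 (Regret for every design).** *There is an absolute constant $K$ with the following property. Let $0<q\le1$, and suppose*
$$
N\ge\max\Bigl\{2,\;n,\;p,\;1/q,\;\max_j\|x_j\|^2\Bigr\},\qquad W\ge Kq^{-1}\log N .
$$
*Then, for every partition into $G$ nonempty groups and all $F_1,\dots,F_G\in\mathcal F(q,N)$,*
$$
\mathrm{Reg}(\hat\mu_{\Pi_W},P_F)\le G\,(2W^2+5).
$$

For standardized columns, fixed $q$ and polynomially bounded $q$th moments, we may take $N$ to be a fixed power of $np$ and $W=Kq^{-1}\log N$. The regret is then $O(G\log^2(np))$. One logarithm counts the relevant orders of magnitude of a variance. The other counts the parameters needed to describe each of them accurately. The choice $q=1/4$ already admits Cauchy-type tails.

The theorem allows $p>n$, duplicated columns, and arbitrary correlation within and between groups. Since the oracle is optimal among all estimators, no other prior or hyperparameter choice can improve on $\Pi_W$ by more than the stated amount under these $P_F$. In particular, if the groups are irrelevant and all $F_g$ coincide, using them costs $O(G\log^2(np))$.

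The groups need not be known with certainty. Given several candidate partitions, we can include one copy of $X$ for each. If one candidate is correct, the groups of the others have $F_g=\delta_0$. Theorem 1 then applies to the enlarged design, with $G$ equal to the total number of candidate groups.

The bound also controls the expected log predictive density of a replicate data set.

**Corollary 2 (Predictive density).** *In the setting of Theorem 1, suppose also that $N\ge2\max_j\|x_j\|^2$. Let $y^{\rm new}=Xb+\varepsilon^{\rm new}$ with independent standard normal noise. Write $f(y^{\rm new}\mid y)$ for its joint posterior predictive density. Then*
$$
\mathbb E_{P_F}\log\frac{f_{P_F}(y^{\rm new}\mid y)}{f_{\Pi_W}(y^{\rm new}\mid y)}\le\frac{\log2}{2}\,G\,(2W^2+5).
$$

### 2.5 Lower bound

The factor $G$ and both logarithms are needed, even in the normal means model.

**Theorem 2 (Lower bound).** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $X=I_n$, with $G$ groups of size $m\ge m_0$, so that $n=p=Gm$. For every estimator $\hat\mu$ there are GGC distributions $F_1,\dots,F_G$, each with mean at most one, such that*
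$$
\mathrm{Reg}(\hat\mu,P_F)\ge c\,G\log^2m .
$$

These distributions belong to every class $\mathcal F(q,N)$. Hence, for fixed $q$ and $\log N\asymp\log m$, the minimax regret is of order $G\log^2N$ for the identity design. The Group-Lévy prior attains that bound on all designs in Theorem 1 simultaneously.

## 3. Discussion

For gamma convolution priors with a bounded moment, choosing the local shrinkage distribution in each group can be left to the posterior at a worst-case cost of order $\log^2N$ per group. The result holds even when the design cannot distinguish the contributions of different groups, because the proof never estimates the $F_g$. It uses the fact that a gamma convolution splits into a smaller copy of itself and an independent remainder. Spike-and-slab distributions lack this property and are not covered.

The regret is averaged over the coefficients, concerns the observed design, and assumes a known noise variance. We make no claim about each fixed coefficient vector or about new covariates. Theorem 1 covers coefficients drawn from a Group-R2 prior as in Proposition 1, given scales that satisfy the moment bound, but it does not bound the regret of the Group-R2 posterior itself. The Group-Lévy prior has a very diffuse total scale and does not retain a beta distribution on $R^2$. We have not optimized $K$ or provided a sampling algorithm. Whether an elicited prior on $R^2$ is compatible with the same guarantee remains open.

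## Appendix A. Proofs

### Proof of Proposition 1

Take independent variables $Z_{gl}\sim\mathrm{Gamma}(c_g,1)$, $\xi\sim\mathrm{Gamma}(a_2,1)$, and
$$
\beta_g\sim\mathrm{Beta}(a_G,\,p_gc_g-a_G),\qquad \beta_0\sim\mathrm{Beta}(a_1,\,Ga_G-a_1),
$$
where $\mathrm{Beta}(a,0)$ is the point mass at one. Set $s_g=\beta_0\beta_g/\xi$.

The within-group proportions of $(s_gZ_{gl})$ are $Z_{gl}/\sum_rZ_{gr}$. They are Dirichlet with concentration $c_g$ and are independent of the sums. The variables $Y_g=\beta_g\sum_lZ_{gl}$ are independent $\mathrm{Gamma}(a_G,1)$. The group proportions $Y_g/\sum_hY_h$ are therefore Dirichlet with concentration $a_G$, independently of $\sum_hY_h$. Finally, $\beta_0\sum_hY_h\sim\mathrm{Gamma}(a_1,1)$, so the total $\beta_0\sum_hY_h/\xi$ is $\mathrm{BetaPrime}(a_1,a_2)$. ∎

### Proof of Proposition 2

Let $f_P$ and $f_\Pi$ be the marginal densities of $y$. Both are smooth and positive. Put $u=\log(f_\Pi/f_P)$. Differentiating under the integral gives $\nabla\log f_P(y)=\hat\mu_P(y)-y$, and likewise for $\Pi$. By (1), it suffices to show that $\mathbb E\|\nabla u(Y)\|^2\le B$ for $Y\sim f_P$.

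Take $Y$, $\zeta_t$ and $Z\sim\mathrm{Normal}_n(0,I)$ independent, and define
$$
Y_t=e^{-t}Y+X\zeta_t+\sqrt{1-e^{-2t}}\,Z .
$$
Let $k_t(y,y')$ be the transition density from $Y$ to $Y_t$. This transition sends $Xb+\varepsilon$ to $X(e^{-t}b+\zeta_t)$ plus independent standard normal noise. The two assumptions therefore give
$$
Y_t\sim f_P,\qquad \int f_\Pi(y)\,k_t(y,y')\,dy\le e^{Bt}f_\Pi(y').
$$
With $\Delta_t=u(Y)-u(Y_t)$, it follows that
$$
\mathbb Ee^{\Delta_t}=\iint f_\Pi(y)\,k_t(y,y')\,\frac{f_P(y')}{f_\Pi(y')}\,dy\,dy'\le e^{Bt}.
$$
In particular, the positive part of $\Delta_t$ is integrable.

We next show that $\mathbb E\Delta_t=0$. Let $u_M$ be $u$ clipped to $[-M,M]$. Since $Y$ and $Y_t$ have the same distribution, the positive and negative parts of $u_M(Y)-u_M(Y_t)$ have equal means. As $M\to\infty$, they increase to the positive and negative parts of $\Delta_t$. Monotone convergence proves the claim. Hence
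$$
\frac1t\,\mathbb E\bigl(e^{\Delta_t}-1-\Delta_t\bigr)\le\frac{e^{Bt}-1}{t}.
$$

As $t\downarrow0$, we have $(Y_t-Y)/\sqrt t\to\sqrt2\,Z$ in probability. Thus $\Delta_t/\sqrt t\to-\sqrt2\,Z'\nabla u(Y)$ in probability. The nonnegative variables $(e^{\Delta_t}-1-\Delta_t)/t$ then converge in probability to $\{Z'\nabla u(Y)\}^2$. Fatou's lemma yields
$$
\mathbb E\|\nabla u(Y)\|^2=\mathbb E\{Z'\nabla u(Y)\}^2\le B. \qquad∎
$$

### Proof of Corollary 1

Given $\gamma$, the $b_{gl}$ are independent Cauchy variables with scales $\sqrt2\,\tau\gamma_g$. Each $\gamma_g>0$ has density proportional to $e^{-\gamma_g^2}$.

Let $\zeta_t$ have independent Cauchy coordinates with scales $\sqrt2\,\tau(1-e^{-t})\gamma_g^\star$. Then $\zeta_t/\sqrt t\to0$ in probability. The operation $b\mapsto e^{-t}b+\zeta_t$ replaces $\gamma$ by
$$
\tilde\gamma=e^{-t}\gamma+(1-e^{-t})\gamma^\star .
$$
This map fixes $\gamma^\star$, preserves the positive orthant, and has Jacobian $e^{-Gt}$. Convexity gives $\|\tilde\gamma\|^2\le\|\gamma\|^2+t\|\gamma^\star\|^2$. The density of $\tilde\gamma$ is therefore at most $\exp\{t(G+\|\gamma^\star\|^2)\}$ times the prior density. Proposition 2 completes the proof. ∎

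### Proof of Proposition 3

A coefficient with variance distribution $F_T$ has characteristic function $\exp\{-\Psi_T(\xi^2/2)\}$, and $\Psi_T$ is linear in $T$. Define
$$
(D_tT)(w)=e^{-t}\,T(w+2t).
$$
A change of variables in (3) gives $\Psi_T(e^{-2t}s)=\Psi_{D_tT}(s)$. Thus multiplying a coefficient by $e^{-t}$ replaces $T$ by $D_tT$.

The linear map $D_t$ preserves $\mathcal C$ and satisfies $\ell(D_tT)=e^{-t}\ell(T)$. A shift rotates each pair of sine and cosine coefficients, so $\det D_t=e^{-dt}$.

Decomposability says that $R_{g,t}=T_g^\star-D_tT_g^\star$ belongs to $\mathcal C$. Let $\zeta_t$ have independent normal scale mixture coordinates, with variance distribution $F_{R_{g,t}}$ in group $g$. Since $\sup R_{g,t}=O(t)$, the bound in (3) gives $\Psi_{R_{g,t}}(\xi^2/(2t))=O(\sqrt t)$. Hence $\zeta_t/\sqrt t\to0$ in probability.

The operation $b\mapsto e^{-t}b+\zeta_t$ replaces $T_g$ by
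$$
A_{g,t}(T_g)=D_tT_g+R_{g,t}.
$$
This affine map fixes $T_g^\star$, which verifies the first condition of Proposition 2. It is injective, sends $\mathcal C$ into $\mathcal C$, and satisfies $\ell(A_{g,t}T)\le\ell(T)+t\,\ell(T_g^\star)$. For measurable $\psi\ge0$, Equation (4) gives
$$
\begin{aligned}
\int_{\mathcal C}\psi(A_{g,t}T)\,\pi(T)\,dT
&\le e^{te^{-W}\ell(T_g^\star)}\int_{\mathcal C}\psi(A_{g,t}T)\,\pi(A_{g,t}T)\,dT\\
&\le e^{t\{d+e^{-W}\ell(T_g^\star)\}}\int_{\mathcal C}\psi(T)\,\pi(T)\,dT .
\end{aligned}
$$
Taking the product over groups verifies the second condition, with $B=Gd+e^{-W}\sum_g\ell(T_g^\star)$. ∎

### Proof of Proposition 4

Let $\Psi$, $a$ and $U$ be as in (2), and set $H=e^{W/20}$.

**Restricting the gamma scales.** Since $1-e^{-x}\le x^q$, we have $1-e^{-\Psi(1/H)}\le NH^{-q}\le1/2$. Therefore
$$
\Psi(1/H)\le2NH^{-q}\le1 .
$$
For $\theta\le H$ we have $\log(1+\theta/H)\ge\theta/(2H)$, which gives
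$$
a+\int_{(0,H]}\theta\,U(d\theta)\le2H .
$$
Write $V=V_1+V_2+V_3$ with independent terms, obtained by restricting $U$ to $(0,H^{-3})$, $[H^{-3},H]$ and $(H,\infty)$. The constant $a$ is included in $V_1$.

For $\theta>H$, we have $\log(1+\theta)\le(1+2\log H)\log(1+\theta/H)$. Using $\min\{x,1\}\le2(1-e^{-x})$, we obtain
$$
\mathbb E\min\{V_3,1\}\le2\int_{(H,\infty)}\log(1+\theta)\,U(d\theta)\le CNWH^{-q}.
$$

The variable $V_1$ has mean $\bar a\le2H$ and variance at most $\bar aH^{-3}$. Let $V_1'$ be an independent gamma variable with scale $H^{-3}$ and mean $\bar a$. Then $\mathbb E|V_1-V_1'|\le(2\bar aH^{-3})^{1/2}\le2/H$. Consequently $V_0=V_1'+V_2$ satisfies
$$
\mathbb E\min\{|V-V_0|,1\}\le CNWH^{-q}. \tag{5}
$$
It is a GGC with no constant term. Its measure $U_0$ is supported on $[H^{-3},H]$ and satisfies $\int\theta\,U_0(d\theta)\le2H$.

**The Lévy density on the logarithmic scale.** The Lévy density of $V_0$ is $x^{-1}\int e^{-x/\theta}\,U_0(d\theta)$. We write it as
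$$
\frac1x\int_{\log x}^\infty S_0(w)\,e^{-w/2}\,dw, \tag{6}
$$
where
$$
S_0(w)=\int\theta^{1/2}\chi(w-\log\theta)\,U_0(d\theta),\qquad \chi(w)=\exp(3w/2-e^w).
$$
On the support of $U_0$ we have $\theta^{1/2}e^{|\log\theta|/4}\le H^3\theta$. The Fourier transform of $\chi$ at $z$ is $\Gamma(3/2-iz)$, whose squared modulus is $\pi(1/4+z^2)/\cosh(\pi z)$. Hence
$$
\int S_0(w)\,e^{|w|/4}\,dw\le CH^4,\qquad
\Bigl|\int S_0(w)\,e^{-izw}\,dw\Bigr|\le CH^4e^{-|z|}. \tag{7}
$$

**Periodization and truncation.** Let $S_1(w)=\sum_{k\in\mathbb Z}S_0(w+kW)$. This function is continuous, since $S_0$ is continuous and decays exponentially. By (7), its $j$th Fourier coefficient has modulus at most $CH^4W^{-1}e^{-2\pi|j|/W}$. Since $J\ge W^2$, the moduli with $|j|>J$ sum to at most $\eta=CH^4e^{-W}$.

Let $S$ be $\eta$ plus the Fourier partial sum of $S_1$ of degree $J$. Then
$$
0\le S_0\le S_1\le S\le S_1+2\eta .
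$$
Define $T(w)=\int_0^\infty S(w+t)\,e^{-t/2}\,dt$. This is a nonnegative trigonometric polynomial of degree at most $J$, and
$$
e^{-w/2}T(w)=\int_w^\infty S(t)\,e^{-t/2}\,dt
$$
is nonincreasing. Thus $T$ is decomposable. Moreover, $\ell(T)=2\ell(S)\le CH^4=Ce^{W/5}$.

**Coupling.** The Lévy density of $F_T$ is (6) with $S$ in place of $S_0$. Since $S\ge S_0$, we can write $\tilde V=V_0+V_4$. Here $V_4$ is independent of $V_0$ and is the sum of a Poisson process whose intensity is (6) with $S-S_0$ in place of $S_0$. Subadditivity of $\min\{x,1\}$ and Tonelli's theorem give
$$
\begin{aligned}
\mathbb E\min\{V_4,1\}
&\le\int(S-S_0)(w)\,e^{-w/2}\int_0^{e^w}\frac{\min\{x,1\}}{x}\,dx\,dw\\
&\le4\int(S-S_0)(w)\,e^{-|w|/4}\,dw .
\end{aligned}
$$
The second line holds because the inner integral equals $e^w$ for $w\le0$ and $1+w$ for $w>0$. By (7), the last expression is at most
$$
C\eta+4\sum_{k\ne0}e^{-|k|W/4}\int S_0(w)\,e^{|w|/4}\,dw\le CH^4e^{-W/4}=C/H .
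$$
Together with (5), this proves the result. ∎

### Proof of Theorem 1

Write $P=P_F$ and $\Pi=\Pi_W$. Call a nonnegative quantity *negligible* if it is at most $C(NW)^Ce^{-qW/C}$. Sums, fixed positive powers, and products with fixed polynomials in $N$ and $W$ preserve this property.

With $x=qW$, the assumptions give $N\le e^{x/K}$, $W\le Nx$ and $x\ge K\log2$. Any finite list of negligible quantities can therefore be made uniformly small by taking the absolute constant $K$ large. In particular, we may assume that the hypothesis of Proposition 4 holds.

**An approximating truth.** Apply Proposition 4 to each $F_g$, obtaining $T_g^\star$ with $e^{-W}\ell(T_g^\star)\le1$. Let $\tilde P$ be the corresponding distribution of the coefficients. Proposition 3 gives
$$
\mathcal R(\hat\mu_\Pi,\tilde P)\le\mathcal R(\hat\mu_{\tilde P},\tilde P)+G(d+1). \tag{8}
$$
It remains to transfer this inequality from $\tilde P$ to $P$.

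**Coupling the two experiments.** Couple the pairs $(V_j,\tilde V_j)$ independently as in Proposition 4. Set $b_j=V_j^{1/2}Z_j$ and $\tilde b_j=\tilde V_j^{1/2}Z_j$, using the same independent standard normal variables $Z_j$. Then
$$
\mathbb E\bigl\{\|X(b-\tilde b)\|^2\mid V,\tilde V\bigr\}\le N\sum_j|V_j-\tilde V_j| .
$$
By Jensen's inequality, $\delta=\mathbb E\min\{\|X(b-\tilde b)\|,1\}$ satisfies $\delta^2\le N\sum_j\mathbb E\min\{|V_j-\tilde V_j|,1\}$. Thus $\delta$ is negligible.

Given $(b,\tilde b)$, couple $y=Xb+\varepsilon$ and $\tilde y=X\tilde b+\tilde\varepsilon$ maximally. The total variation distance between their conditional distributions is at most $\min\{\|X(b-\tilde b)\|,1\}$, so $\Pr(y\ne\tilde y)\le\delta$. Take a positive negligible $\eta\ge2\sqrt\delta$. By Markov's inequality, outside an event of probability at most $\eta$, we have both $y=\tilde y$ and $\|\varepsilon-\tilde\varepsilon\|\le\eta$.

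For every measurable $r:\mathbb R^n\to\mathbb R^n$, the triangle and Cauchy–Schwarz inequalities now give
$$
\|\varepsilon-r(y)\|_{L^2}\le\|\tilde\varepsilon-r(\tilde y)\|_{L^2}+\eta+\eta^{1/4}\|\varepsilon-r(y)\|_{L^4}. \tag{9}
$$
The same inequality holds with the experiments exchanged. The square of the left side is the risk of the estimator $y-r(y)$ under $P$.

**A moment bound for the posterior residual.** Let $r_\Pi(y)=y-\hat\mu_\Pi(y)$ and $Q(y)=\int e^{-\|y-X\beta\|^2/2}\,\Pi(d\beta)$. Jensen's inequality under the posterior gives
$$
e^{\|r_\Pi(y)\|^2/2}\le\mathbb E_\Pi\bigl(e^{\|y-X\beta\|^2/2}\mid y\bigr)=1/Q(y).
$$
We bound $Q$ from below at $y=Xb+\varepsilon$. Put
$$
L=1+\|b\|^2,\qquad M=1+2d^2e^W,\qquad L'=(32M)^2L .
$$

Under (4), $\ell(T)$ has mean $de^W$, so the set $\{\ell(T)\le2de^W\}$ has probability at least $1/2$. Translating this set by the constant polynomial $1$ multiplies its probability by $\exp(-e^{-W})\ge1/e$. Hence $1\le T\le M$ holds everywhere with probability at least $1/(2e)$.

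For such $T$, let $V'\sim F_T$. Its Poisson points above $L$ have total intensity at least $2L^{-1/2}$. This and (3) give
$$
\Pr(V'\ge L)\ge1-e^{-2/\sqrt L}\ge\frac1{2\sqrt L},\qquad
\Pr(V'>L')\le2\Psi_T(1/L')\le\frac1{4\sqrt L}.
$$
Thus all $p$ prior variances lie in $[L,L']$ with probability at least $(2e)^{-G}(4\sqrt L)^{-p}$.

Given a diagonal matrix $\Lambda$ of such variances, the Gaussian integral in $Q(y)$ equals
$$
\det(I+X\Lambda X')^{-1/2}\exp\Bigl[-\tfrac12\min_\beta\bigl\{\|y-X\beta\|^2+\beta'\Lambda^{-1}\beta\bigr\}\Bigr].
$$
The determinant is at most $(1+N^2L')^n$. Choosing $\beta=b$ bounds the minimum by $\|\varepsilon\|^2+1$. Therefore
$$
\|r_\Pi(y)\|^2\le\|\varepsilon\|^2+CN(W+\log L).
$$
Also $\log L\le(2/q)L^{q/2}$, $1/q\le N$ and $\mathbb E_PL^q\le1+N^2$. It follows that $\|\varepsilon-r_\Pi(y)\|_{L^4}$ is bounded by a fixed polynomial in $N$ and $W$. By (9), for a negligible $\eta_1$,
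$$
\mathcal R(\hat\mu_\Pi,P)^{1/2}\le\mathcal R(\hat\mu_\Pi,\tilde P)^{1/2}+\eta_1 . \tag{10}
$$

**Comparing the two oracles.** Let $r_P(y)=\mathbb E_P(\varepsilon\mid y)$ and $r=r_P\mathbf 1\{\|r_P\|\le\eta^{-1/8}\}$. Since $\mathbb E_P\|r_P\|^4\le\mathbb E\|\varepsilon\|^4\le3n^2$, we have
$$
\|r_P(y)-r(y)\|_{L^2}\le\sqrt3\,n\,\eta^{1/8},\qquad
\|\tilde\varepsilon-r(\tilde y)\|_{L^4}\le2\sqrt n+\eta^{-1/8}.
$$
Under $\tilde P$, the oracle is at least as good as $\tilde y-r(\tilde y)$. The exchanged form of (9) then gives, for a negligible $\eta_2$,
$$
\mathcal R(\hat\mu_{\tilde P},\tilde P)^{1/2}\le\mathcal R(\hat\mu_P,P)^{1/2}+\eta_2 . \tag{11}
$$

Both oracle risks are at most $N$, and $G(d+1)\le N(2W^2+4)$. Squaring (10) and (11) and using (8), we find that $\mathrm{Reg}(\hat\mu_\Pi,P)$ is at most $G(2W^2+4)$ plus a negligible term. For large $K$ this term is at most one, which proves the theorem. ∎

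### Proof of Corollary 2

We use the following identity of Verdú (2010). Let $Q_1$ and $Q_2$ be distributions of $\mu\in\mathbb R^n$ with finite second moments, and let $z_t=\sqrt t\,\mu+Z$ with independent standard normal $Z$. The Kullback–Leibler divergence from the distribution of $z_1$ under $Q_1$ to its distribution under $Q_2$ equals
$$
\frac12\int_0^1\mathbb E_{Q_1}\bigl\|\mathbb E_{Q_1}(\mu\mid z_t)-\mathbb E_{Q_2}(\mu\mid z_t)\bigr\|^2\,dt .
$$
Apply this to the posteriors of $\mu=Xb$ given $y$ under $P_F$ and $\Pi_W$, which have all moments, and average over $y$.

The statistic $(y+\sqrt t\,z_t)/\sqrt{1+t}$ is sufficient for $b$ and follows the regression with design $\sqrt{1+t}\,X$. By (1) and Theorem 1, the averaged integrand is at most $G(2W^2+5)/(1+t)$. Integration proves the claim. ∎

### Proof of Theorem 2

We construct a random GGC about which the data lose information of order $\log^2m$ when the noise variance increases by a constant factor. The rate of this loss is a Bayes regret.

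Consider first one group. For an integer $k$ chosen below, put $a_i=1+i/k$ for $i=1,\dots,k$. Draw $\alpha_1,\dots,\alpha_k$ independently and uniformly from
$$
\{j2^{-k}/k:\ j=1,\dots,2^k\}.
$$
The vector $\alpha$ has entropy $k^2\log2$. Given $\alpha$, let the variances follow the GGC with exponent
$$
\Psi_\alpha(s)=\sum_{i=1}^k\alpha_i\log(1+s/a_i),
$$
which has mean at most one. Observe $y_l=b_l+\sqrt v\,\varepsilon_l$ for $l=1,\dots,m$. Given $\alpha$, each $y_l$ has characteristic function
$$
\exp\{-\Psi_\alpha(s)-vs\},\qquad s=\xi^2/2. \tag{12}
$$
Let $I(v)$ be the mutual information between $\alpha$ and $y=(y_1,\dots,y_m)$.

**Information at $v=k$.** For $\alpha\ne\tilde\alpha$, let $D=\Psi_\alpha-\Psi_{\tilde\alpha}$. Then
$$
D'(s)=\sum_i\frac{\alpha_i-\tilde\alpha_i}{s+a_i}=\frac{R(s)}{\prod_i(s+a_i)},
$$
where $R$ is a polynomial of degree at most $k-1$. For every $i$,
$$
\prod_{j\ne i}|a_j-a_i|=\frac{(i-1)!\,(k-i)!}{k^{k-1}}\ge(2e)^{-k}. \tag{13}
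$$
Some $i$ has $|\alpha_i-\tilde\alpha_i|\ge2^{-k}/k$, and hence $|R(-a_i)|\ge e^{-Ck}$. Lagrange interpolation at the nodes $1/k,\dots,k/k$, together with (13), gives
$$
|R(-a_i)|\le k(6e)^k\max_{[0,1]}|R| .
$$
The denominator of $D'$ is at most $3^k$ on $[0,1]$. Therefore $h=|D'(s_0)|\ge e^{-Ck}$ at some $s_0\in[0,1]$.

Both $|D'|$ and $|D''|$ are at most one on $[0,\infty)$. Taylor's theorem gives $|D(s_0+h)-D(s_0)|\ge h^2/2$, so $\max_{[0,2]}|D|\ge e^{-Ck}$. On $[0,2]$ we also have $\Psi_\alpha(s)+ks\le2+2k$. Hence, at $v=k$, the characteristic functions (12) differ somewhere by at least $e^{-Ck}$. The two distributions of $y_1$ thus have total variation distance at least $e^{-C_1k}$, for a fixed absolute constant $C_1\ge1$.

Choose $k=\lfloor\log m/(3C_1)\rfloor$. The Hellinger affinity between the two distributions of $y$ is at most $\exp(-me^{-2C_1k}/2)$. By a union bound, maximum likelihood misidentifies $\alpha$ with probability at most $2^{k^2}\exp(-e^{C_1k}/2)$, which tends to zero. For large $m$, Fano's inequality gives
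$$
I(k)\ge\tfrac34k^2\log2 . \tag{14}
$$

**Information at $v=Lk$.** Let $L\ge(36C_1)^2$ be a constant. For $0\le s<1$, expand
$$
\Psi_\alpha(s)=\sum_{j\ge1}(-1)^{j-1}\kappa_j(\alpha)s^j,\qquad
\kappa_j(\alpha)=\frac1j\sum_i\alpha_ia_i^{-j}\in[0,1].
$$
Let $J_0=\lceil12\log m/\log L\rceil$, and let $\Xi$ record the integers $\lfloor m^6\kappa_j(\alpha)\rfloor$ for $j\le J_0$. Since $\log m\le6C_1k$, the entropy of $\Xi$ is at most $Ck^2/\log L+Ck$.

Suppose that $\alpha$ and $\tilde\alpha$ give the same value of $\Xi$. For $s\le L^{-1/2}$, the expansion gives $|D(s)|\le2m^{-6}$. For $s>L^{-1/2}$, we have $vs\ge k\sqrt L\ge6\log m$, and so $e^{-vs}\le m^{-3}e^{-vs/2}$. In both cases the characteristic functions (12) differ by at most $2m^{-3}e^{-\xi^2/4}$.

By Fourier inversion, the two densities of $y_1$ differ by at most $Cm^{-3}$. Each has mass at most $(1+v)/m^2$ outside $[-m,m]$. Summing over the $m$ observations, the two distributions of $y$ are within total variation distance $\delta_m=C(1+Lk)/m$, which tends to zero.

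Choose one representative of $\alpha$ for each value of $\Xi$. Couple $y$ with a sample $\bar y$ from that representative, so that $E=\mathbf 1\{y\ne\bar y\}$ has mean at most $\delta_m$. Given $\Xi$, the sample $\bar y$ is independent of $\alpha$. Applying the chain rule to $(\Xi,\bar y,E,y)$, in this order, gives
$$
I(Lk)\le\Bigl(\frac{Ck^2}{\log L}+Ck\Bigr)+0+\log2+\delta_mk^2\log2 .
$$
Fix the absolute constant $L$ large enough. For all large $m$,
$$
I(Lk)\le\tfrac12k^2\log2 . \tag{15}
$$

**From information to regret.** For a random vector $b$ with finite second moment, Guo et al. (2005) prove that
$$
\frac{d}{dv}\,I(b;\,b+\sqrt v\,\varepsilon)=-\frac1{2v^2}\,\mathbb E\|b-\mathbb E(b\mid b+\sqrt v\,\varepsilon)\|^2 .
$$
We apply this with and without conditioning on $\alpha$. Since $I(v)=I(b;y)-I(b;y\mid\alpha)$, we obtain $-I'(v)=\varrho(v)/(2v)$, where
$$
\varrho(v)=\frac1v\Bigl\{\mathbb E\|b-\mathbb E(b\mid y)\|^2-\mathbb E\|b-\mathbb E(b\mid y,\alpha)\|^2\Bigr\}.
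$$
By (14) and (15), some $v\in[k,Lk]$ satisfies
$$
\varrho(v)\ge\frac{k^2\log2}{2\log L}\ge c\log^2m .
$$

Divide the observations by $\sqrt v$. The noise variance becomes one, and the local variances remain GGCs with mean at most one. In this model, $\varrho(v)$ is the smallest regret that any estimator can achieve on average over $\alpha$.

Finally, draw $\alpha$ independently for each of the $G$ groups. The posterior factorizes, so every estimator has average regret at least $G\varrho(v)$. For some realization of $F_1,\dots,F_G$, its regret is therefore at least $cG\log^2m$. ∎

## References

Aguilar, J. E., Kohns, D., Vehtari, A. and Bürkner, P.-C. (2025). R2 priors for grouped variance decomposition in high-dimensional regression. arXiv:2507.11833.

Aguilar, J. E., Kohns, D., Yanchenko, E., Sugasawa, S., Irie, K., Vehtari, A. and Bürkner, P.-C. (2026). Proximal R2 priors for structured variance allocation. arXiv:2610.38879.

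Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76. Springer.

Bondesson, L. (2015). A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. *Journal of Theoretical Probability* 28.

Boss, J., Datta, J., Wang, X., Park, S. K., Kang, J. and Mukherjee, B. (2024). Group inverse-gamma gamma shrinkage for sparse linear models with block-correlated regressors. *Bayesian Analysis* 19.

Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

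Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters* 67.

Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

Polson, N. G. and Scott, J. G. (2012). Local shrinkage rules, Lévy processes and regularized regression. *Journal of the Royal Statistical Society, Series B* 74.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

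Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56.

Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. *Journal of the American Statistical Association* 117.
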